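# Counting Clients or Counting Lies: Optimal Sybil-Robust Aggregation via Gather and Scatter Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Byzantine-robust federated learning measures an attack by the number $f$ of malicious clients among $N$, although in many standard attacks they all send one vector. Scatter scores were designed to exploit this, but their guarantees do not reflect it. We determine how far a Sybil adversary can steer the aggregate under the best possible defense.

Suppose the honest updates lie within $\zeta$ of their mean and include $m$ well-separated vectors. Suppose each malicious update lies within a small distance $\eta$ of an honest update or of one of $k$ arbitrary vectors. Then the optimal influence is

$$\Theta\Big(\min\Big\{\frac fN\zeta,\ \ \frac km\zeta+\eta\,\varphi\big(\tfrac fm\big)\Big\}\Big),\qquad \varphi(t)=\begin{cases}t,&t\le1,\\ \sqrt{1+\log t},&t\ge1.\end{cases}$$

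Moreover, every rule with bounded error is dominated, up to constants and for all these attacks at once, by one of two rules. One counts clients. The other counts distinct updates through a new polynomial-time scatter score.

## 1 Introduction

In federated learning (FL), a server repeatedly combines updates computed by clients on their own data. If $f$ of the $N$ clients are malicious and the honest data are heterogeneous, some error is unavoidable. Existing theory expresses this error through the ratio $f/N$ (Karimireddy et al., 2022; Allouah et al., 2023).

Many effective attacks use little of the freedom that this theory grants. In ALIE, FOE, MinMax and MinSum, all malicious clients send the same vector (Baruch et al., 2019; Xie et al., 2020; Shejwalkar & Houmansadr, 2021). In Mimic, that vector is an honest update (Karimireddy et al., 2022).

Ergisi et al. (2026) call these Sybil attacks, after Douceur (2002), and counter them with `GatScHA`. A *gather* score removes outliers, and a *scatter* score discounts concentrated updates. The method performs well in experiments. Its guarantee, however, is the same for every scatter score and every attack, so it does not say what discounting copies achieves.

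Exact duplicates can simply be merged. Near-duplicates are harder, because honest updates may themselves lie at every mutual distance. If many lie just inside a merging threshold, slightly spread copies of them lie just outside it. This leads to our question: *Can a scatter score make $f$ near-copies of one lie count as one lie, and at what price?*

**Contributions** We answer this question with matching bounds.

- We construct a rule, `GatSweep`, under which $k$ distinct lies move the output by $O(k\zeta/m)$, however many malicious clients repeat them. Perturbing the copies by $\eta$ adds $O(\eta\varphi(f/m))$. The bound is dimension-free.
- We prove a dichotomy for all rules with bounded error. Either exact copies of honest updates already have influence $\Omega(f\zeta/N)$, which filtered averaging guarantees against every attack, or the rule is at best a constant factor better than `GatSweep`. In particular, a rule that discounts copies must *amplify* their perturbations by order $\sqrt{\log(f/m)}$ when $f\gg m$.
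- We find the price of serving Sybil and non-Sybil attacks with a single rule. The best simultaneous approximation factor is $\Theta(N/\max\{m,f\})$.

## 2 System Model and Related Work

### 2.1 System Model

**Notation** The norm $\|\cdot\|$ is Euclidean, $\uplus$ is multiset union, and $\log_+=\max\{\log,0\}$. The function $\varphi$ is as in the abstract.

**Honest Updates** There are $f$ malicious clients, with $1\le f<N/2$, and $n=N-f$ honest clients. The honest updates form a multiset $H\subset\mathbb R^d$ with mean $\mu_H$. Fix $\zeta>0$, $0<r\le2\zeta$ and an integer $1\le m\le n$. We call $H$ *admissible* if:

- **(H1)** $\|x-\mu_H\|\le\zeta$ for all $x\in H$.
- **(H2)** $H$ contains $m$ vectors at pairwise distance at least $r$.

(H1) is the heterogeneity assumption of Ergisi et al. (2026). (H2) quantifies their premise that honest updates are scattered. It is vacuous for $m=1$, and it places no restriction on the other $n-m$ updates.

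**Threat Model** Let $0\le k\le f$ and $0\le\eta\le\zeta$. A multiset $B$ of $f$ vectors is a *$(k,\eta)$-attack* on $H$ if, for some set $K$ of at most $k$ vectors, each element of $B$ is within $\eta$ of $H\cup K$. We call the elements of $K$ *lies*. The adversary knows $H$ and the rule.

Mimic is a $(0,0)$-attack. ALIE, FOE, MinMax and MinSum are $(1,0)$-attacks. Every attack is an $(f,0)$-attack.

**Robust Aggregation** A rule is a Borel function $F$ of the multiset of updates. It may depend on $N,f,\zeta,r,m$. Its *influence* is

$$I_F(k,\eta)=\sup_{H}\ \sup_{B,B'}\|F(H\uplus B)-F(H\uplus B')\|,$$

where $H$ is admissible and $B,B'$ are $(k,\eta)$-attacks on $H$. Influence is the part of the error that the adversary controls. It is at most twice the worst-case error, so lower bounds on influence also bound the error from below.

Let $\mathrm{bias}(F)$ be the supremum of $\|F(H\uplus B)-\mu_H\|$ over admissible $H$ and $(0,0)$-attacks $B$. We call $F$ *bounded* if $\mathrm{bias}(F)<\infty$. This excludes, for example, constant rules.

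### 2.2 Related Work and Motivation

Bucketing (Karimireddy et al., 2022) and nearest neighbor mixing (`NNM`; Allouah et al., 2023) are order-optimal against unrestricted attacks under a variance bound. Their guarantees do not improve when the attackers repeat one vector.

FoolsGold (Fung et al., 2018) and `GatScHA` penalize similarity, but provide no bound in terms of $k$ or $\eta$. The dependence on $\eta$ matters: Tertulino et al. (2026) report that Sybils who add noise can look less alike than honest clients.

The closest theory concerns clone-robust weights (Procaccia et al., 2025; Berriaud & Wattenhofer, 2025). Berriaud et al. (2026, Corollary 4.4) treat $\eta$-copies of one target in a general metric space. The copies receive at most the weight of the target's neighborhood plus $O(n^2\eta/\alpha)$, where $\alpha$ is a locality radius.

These works impose axioms on the weights and do not address Byzantine outliers. We require stability only of the weighted mean. In return, we handle copies of all updates together with arbitrary lies, with an amplification of at most $O(\sqrt{\log N})$, and we prove optimality among all rules.

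Our construction combines three classical tools:

- the Steiner point, whose Lipschitz constant on convex bodies is of order $\sqrt d$ (see Przesławski & Yost, 1989);
- Choquet integrals and random-order values (Choquet, 1954; Weber, 1988);
- the theta-body relaxation of independent sets (Lovász, 1979; Grötschel et al., 1988).

Our amplification lower bound builds on the linearization method of Lindenstrauss (1964). Johnson & Lindenstrauss (1984) used Euclidean subspaces of $\ell_1$ to prove a $\sqrt{\log n/\log\log n}$ lower bound for Lipschitz extension. We borrow this idea, together with smoothing by convolution (see Begun, 1999). The additional ingredient is a Lipschitz family of finite point clouds, which avoids the $\log\log$ loss in our problem. For retractions of $n$-point sets onto single points, the lower bounds of Akofor & Kovalev (2020) do not grow with $n$.

## 3 Robust Aggregation by Counting Distinct Updates

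### 3.1 The Rules `GatAvg` and `GatSweep`

**Gather Step** The gather score of `GatScHA` is the inverse squared distance from an update to its $(N-f-1)$-st nearest neighbor. We keep an update if this score is at least $1/(4\zeta^2)$. Equivalently, at least $n$ updates, itself included, lie within $2\zeta$ of it. Unlike discarding the $f$ lowest scores, this never removes an honest update.

The rule `GatAvg` averages the surviving updates, with multiplicity.

**A Soft Count** Let $W\subset\mathbb R^d$ be finite. A *certificate* for $W$ consists of finitely many indexed open balls, with centers $x_i\in W$ and radii $r_i\in[r/4,r/2]$, together with vectors $v_i$ and a unit vector $e$ in some Euclidean space. Balls may repeat. We require

$$\langle e,v_i\rangle=\|v_i\|^2,\qquad \sum_i\|v_i\|^2\le m,\qquad \langle v_i,v_j\rangle=0\ \text{ if $i\neq j$ and balls $i,j$ intersect.}$$

Define

$$\nu(W)=\sup_{\text{certificates}}\ \sum_i\|v_i\|^2\Big(\frac{4r_i}{r}-1\Big).$$

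This is a semidefinite relaxation of the packing number in which a smaller ball earns partial credit. We call $\|v_i\|^2$ the *mass* of ball $i$ and $4r_i/r-1\in[0,1]$ its *credit*.

**Scatter Score** Sweep a hyperplane with a random normal through the updates. An update's score is the expected increase in the soft count at the moment it is swept, with the count capped at $m/2$.

> **Algorithm 1** `GatSweep`
>
> **Require:** $N$ updates and the parameters $f,\zeta,r,m$.
>
> 1. Let $X$ be the set of distinct updates that survive the gather step.
> 2. Put $\tau=\min\{m/2,\nu(X)\}$ and $\chi(W)=\min\{1,\nu(W)/\tau\}$.
> 3. For $g\sim\mathcal N(0,I_d)$ and $x\in X$, put
> $$w_x(g)=\chi(\{y\in X:\langle g,y\rangle\ge\langle g,x\rangle\})-\chi(\{y\in X:\langle g,y\rangle>\langle g,x\rangle\}).$$
> 4. Set $\omega_{\texttt{Sc}}(x)=\mathbb E\,w_x(g)$.
>
> **Return** $S(X)=\sum_{x\in X}\omega_{\texttt{Sc}}(x)\,x$.

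The rule uses neither $k$ nor $\eta$. For $m=1$ it returns the Steiner point of the convex hull of $X$.

**Complexity** Rounding the radii down to a grid of mesh $r/(4M)$ lowers $\nu$ by at most $m/M$. Identical balls can then be merged by adding their vectors. What remains is a semidefinite program of order at most $N(M+1)+1$ that depends only on pairwise distances. With $O(\varepsilon^{-2})$ samples of $g$, the output is computed to root-mean-square accuracy $\varepsilon\zeta$ in time $O(N^2d)+\mathrm{poly}(N,1/\varepsilon)$.

### 3.2 Theoretical Guarantees

All proofs are in Appendix A. Both rules are robust in the usual sense, even if (H2) fails.

**Lemma 3.1 (Robustness).** *Under (H1) and any attack, `GatAvg` has error at most $3f\zeta/N$ and `GatSweep` has error at most $3\zeta$.*

For `GatSweep`, the number of lies replaces the number of malicious clients. Write $S(H)$ for the output when $X$ is the set of distinct honest updates.

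**Theorem 3.2 (Sybil guarantee).** *For every admissible $H$ and every $(k,\eta)$-attack $B$,*

$$\|\texttt{GatSweep}(H\uplus B)-S(H)\|\le 11\frac km\zeta+96\frac\zeta r\,\eta\,\varphi\Big(\frac fm\Big).$$

*Moreover, $\|S(H)-\mu_H\|\le12\frac{n-m}{n}\zeta$.*

For the converse, put

$$\Psi(k,\eta)=\min\Big\{\zeta,\ \frac km\zeta+\eta\varphi\Big(\frac fm\Big)\Big\},\qquad \eta_0=\frac{\zeta}{1+\log_+(f/m)}.$$

**Theorem 3.3 (Dichotomy).** *There is an absolute constant $c>0$ such that, whenever $r\le\zeta/8$ and $d\ge2+\log_2N$, every bounded rule $F$ satisfies at least one of the following:*

1. *$I_F(0,0)\ge c\,f\zeta/N$.*
2. *$I_F(k,\eta)\ge c\,\Psi(k,\eta)$ for all $0\le k\le f$ and $0\le\eta\le\eta_0$.*

Thus no compromise between counting clients and counting distinct updates gains more than a constant factor.

**Corollary 3.4 (Optimal influence).** *Fix a ratio $r/\zeta\le1/8$, and let $d\ge2+\log_2N$. With constants depending only on this ratio, the following hold for $0\le k\le f$ and $0\le\eta\le\eta_0$.*

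1. *For every bounded $F$, one rule $F'\in\{\texttt{GatAvg},\texttt{GatSweep}\}$ satisfies $I_{F'}(k,\eta)=O(I_F(k,\eta))$ for all $(k,\eta)$ simultaneously.*
2. *The infimum of $I_F(k,\eta)$ over bounded rules is $\Theta\big(\min\{f\zeta/N,\ k\zeta/m+\eta\varphi(f/m)\}\big)$.*
3. *The best factor within which one bounded rule attains this infimum for all $(k,\eta)$ is $\Theta(N/\max\{m,f\})$.*

In particular, `GatSweep` is order-optimal against all these attacks at once if a constant fraction of the clients is malicious, or if a constant fraction of the honest updates is separated.

Ergisi et al. (2026) attribute their $O(\zeta^2)$ error floor to the skew that a scatter score may introduce. Such skew is forced on any rule that discounts copies, unless most honest updates are separated.

**Proposition 3.5 (Necessary skew).** *Under the hypotheses of Theorem 3.3, if $m<n$ then*

$$\mathrm{bias}(F)+\frac NfI_F(0,0)\ge\frac{n-m-1}{4n}\,\zeta.$$

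Hence, for $m\le n-2$, the bias bound of Theorem 3.2 is also order-optimal among rules that ignore exact copies.

Finally, let $\mathcal L_{\mathcal H}$ be the average honest loss and let $\mathcal L_1$ be its initial suboptimality.

**Corollary 3.6 (Convergence with gradient descent).** *Suppose $\mathcal L_{\mathcal H}$ is $L$-smooth. Suppose that in each round the exact honest gradients are admissible and the attack is a $(k,\eta)$-attack. Then `GatSweep` with step size $1/L$ gives*

$$\frac1T\sum_{t=1}^T\|\nabla\mathcal L_{\mathcal H}(\theta^{(t)})\|^2\le\frac{2L\mathcal L_1}{T}+\Big(12\frac{n-m}n\zeta+11\frac km\zeta+96\frac\zeta r\eta\varphi\big(\tfrac fm\big)\Big)^2.$$

For $m=n$, the floor is zero under Mimic. It is $O(\zeta^2/N^2)$ under ALIE, FOE, MinMax and MinSum, for every $f<N/2$.

## 4 Comparison with Existing Defenses

One instance separates `GatSweep` from `NNM` and from every instantiation of `GatScHA` run with the true $f$.

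Let $m=n$ and $r=\zeta/8$. Place $n$ points at pairwise distance at least $r$ in a horizontal ball of radius $\zeta/4$, and lift $f$ of them to height $3\zeta/4$. This honest set has diameter less than $\zeta$, so it is admissible. Let all malicious clients copy one unlifted point.

Exactly $n$ updates now have height zero. Their mutual distances are at most $\zeta/2$, and their distances to the lifted updates are at least $3\zeta/4$.

- In `GatScHA`, the $f$ lifted honest updates have the lowest gather scores and are discarded. The output has height zero, whatever the scatter score.
- `NNM` maps all $n$ low updates to their common mean. Any subsequent rule that returns the common value of $N-f$ identical inputs also outputs height zero.

Both errors are at least $3f\zeta/(4n)$, whereas `GatSweep` returns exactly $\mu_H$. Giving the copies weight zero is therefore not enough, because they can still cause honest clients to be discarded.

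## 5 Limitations and Discussion

Our rules need more information than `GatScHA`: both use $\zeta$, and `GatSweep` also uses $r$ and $m$. If $r$ or $m$ is wrong, Lemma 3.1 still applies. The lower bounds hold even for rules that know all three parameters.

The bounds match for a fixed ratio $r/\zeta$ and for $\eta\le\eta_0$. The second condition is no restriction when $f\le m$. We have not determined the optimal dependence on $r/\zeta$, or the rate for $\eta>\eta_0$.

Against $f$ unrelated lies, `GatSweep` gains nothing over `GatAvg` and may lose the factor in Corollary 3.4(3). Its semidefinite programs are expensive, its constants are not optimized, and we report no experiments.

## 6 Conclusion

A scatter score can make many near-copies of a lie count as one. The price has three parts: each lie moves the output by order $\zeta/m$, perturbations are scaled by $\varphi(f/m)$, and honest redundancy causes skew. In the regime studied, none of these can be improved by more than a constant factor. Up to constants, the only alternative is to count clients.

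## A Proofs

We first record the properties of the soft count and an integral formula for the output.

**Proposition A.1 (Soft count).** *For finite sets $W$ and $C$:*

1. *$\nu(\emptyset)=0$, and $\nu$ is monotone under inclusion.*
2. *$\nu(W\cup C)\le\nu(W)+|C|$.*
3. *If each point of $C$ is within $\eta$ of $W$, then $\nu(W\cup C)\le\nu(W)+\frac{4\eta}r\min\{m,|C|\}$.*
4. *If $|W|\le m$ and the pairwise distances in $W$ are at least $r$, then $\nu(W)=|W|$.*

*Proof.* Part 1 is immediate.

Balls with a common center have orthogonal vectors. Their sum $v$ therefore satisfies $\|v\|^2=\sum\|v_i\|^2=\langle e,v\rangle\le\|v\|$. So each center carries mass at most 1, and the centers in $C$ carry mass at most $\min\{m,|C|\}$. Deleting their balls proves part 2.

For part 3, replace each ball of radius $r_i$ centered in $C$ by the ball of radius $r_i-\eta$ around a nearest point of $W$. The new ball lies inside the old one, so no new intersection appears. If $r_i-\eta<r/4$, delete the ball instead; its credit was below $4\eta/r$. In both cases we lose at most $4\eta/r$ per unit of mass.

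For part 4, take the disjoint balls of radius $r/2$ with all $v_i=e$. Part 2 gives the reverse inequality. □

In the next proposition, $\chi=\min\{1,2\nu/m\}$ and all sets considered satisfy $\chi(W)=1$. Put $W_g(s)=\{x\in W:\langle g,x\rangle\ge s\}$ and

$$h_W(g)=s_0+\int_{s_0}^\infty\chi(W_g(s))\,ds,\tag{1}$$

where $s_0$ is any level with $\chi(W_g(s_0))=1$. The value does not depend on the choice of $s_0$. We write $\|\cdot\|_{L^2}$ for the $L^2$ norm under $g\sim\mathcal N(0,I_d)$.

**Proposition A.2 (Integral formula).** *$S(W)=\mathbb E[g\,h_W(g)]$. Consequently, $\|S(W)-S(W')\|\le\|h_W-h_{W'}\|_{L^2}$.*

*Proof.* Changing every projection $\langle g,x\rangle$ by at most $\delta$ changes (1) by at most $\delta$. Hence $h_W$ is Lipschitz.

Outside finitely many hyperplanes the projections are distinct. There, $w(g)$ is a locally constant probability vector, and by telescoping it gives $W_g(s)$ the mass $\chi(W_g(s))$. The tail formula for an expectation gives $h_W(g)=\sum_xw_x(g)\langle g,x\rangle$. Thus $\nabla h_W(g)=\sum_xw_x(g)x$ almost everywhere.

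Gaussian integration by parts gives the first claim. The second follows by testing against a unit vector and applying Cauchy–Schwarz. □

### A.1 Proof of Lemma 3.1

Honest updates are within $2\zeta$ of each other, so they all survive. Since $n>f$, every survivor is within $2\zeta$ of an honest update, and hence within $3\zeta$ of $\mu_H$.

`GatSweep` returns a convex combination of survivors, so its error is at most $3\zeta$. If $j\le f$ malicious updates survive, `GatAvg` has error at most $3\zeta j/(n+j)\le3f\zeta/N$. □

### A.2 Proof of Theorem 3.2

The weights are translation invariant, so assume $\mu_H=0$. In set operations, identify $H$ with its set of distinct elements. Let $P\subseteq H$ be the $m$ vectors from (H2). Since $P\subseteq H\subseteq X$, we have $\tau=m/2$.

Discard any lie that is farther than $\eta$ from every survivor. The remaining lies form a set $K$ of vectors of norm at most $4\zeta$. Put $Y=H\cup K$ and $C=X\setminus Y$. Then $|C|\le f$, and each $x\in C$ has norm at most $3\zeta$ and lies within $\eta$ of some $\pi(x)\in Y$. Monotonicity gives

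$$0\le h_X-h_H\le(h_Y-h_H)+(h_{Y\cup C}-h_Y).\tag{2}$$

Let $s_0=s_0(g)$ be the $\lceil m/2\rceil$-th largest projection of $P$. By Proposition A.1(4), this level is valid in (1) for every set containing $P$. At least $m/2$ projections of $P$ have absolute value at least $|s_0|$. Hence $s_0^2\le\frac2m\sum_{x\in P}\langle g,x\rangle^2$, and $\|s_0\|_{L^2}\le\sqrt2\zeta$.

**Bounding the effect of the lies:** By Proposition A.1(2),

$$h_Y-h_H\le\frac2m\int_{s_0}^\infty|K_g(s)|\,ds=\frac2m\sum_{x\in K}(\langle g,x\rangle-s_0)_+.\tag{3}$$

The $L^2$ norm of the right side is at most $2(4+\sqrt2)k\zeta/m\le11k\zeta/m$.

**Bounding the effect of the copies:** Put $\beta=2\sqrt{\log_+(f/m)}$ and $q=\min\{1,f/m\}$, and abbreviate $\varphi=\varphi(f/m)$. Then $\beta\le2\varphi$ and $q\le\varphi$.

A standard normal $\gamma$ satisfies $\mathbb E(\gamma-\beta)_+^2\le e^{-\beta^2/2}$. So for any centered normal variables $(\gamma_x)_{x\in C}$ of variance at most $\sigma^2$,

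$$\Big\|\frac1m\sum_{x\in C}(\gamma_x-\beta\sigma)_+\Big\|_{L^2}\le\frac fm\sigma e^{-\beta^2/4}=q\sigma.\tag{4}$$

Let $\lambda=\beta\eta$. For each $x\in C_g(s)$, either $\pi(x)\in Y_g(s-\lambda)$, or $x$ belongs to

$$C'_s=\{x\in C:\ \langle g,\pi(x)\rangle+\lambda<s\le\langle g,x\rangle\}.$$

Apply Proposition A.1(3) to points of the first kind and Proposition A.1(2) to points of the second kind. This gives

$$\chi((Y\cup C)_g(s))\le\chi(Y_g(s-\lambda))+\frac{8\eta}r\min\Big\{1,\frac{|C_g(s)|}m\Big\}+\frac2m|C'_s|.$$

In (1), use this bound for $s\ge s_0+\lambda$, and use $\chi\le1$ on $[s_0,s_0+\lambda]$. We obtain

$$h_{Y\cup C}-h_Y\le\lambda+\frac{8\eta}rJ+\frac2m\sum_{x\in C}\big(\langle g,x-\pi(x)\rangle-\lambda\big)_+,$$

where $J=\int_{s_0}^\infty\min\{1,|C_g(s)|/m\}\,ds$. The integrand of $J$ is at most $q\le 1$. Splitting the range at $0$ and $3\beta\zeta$ gives

$$J\le q|s_0|+3\beta\zeta+\frac1m\sum_{x\in C}(\langle g,x\rangle-3\beta\zeta)_+.$$

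By (4) with $\sigma=3\zeta$, we have $\|J\|_{L^2}\le(\sqrt2q+3\beta+3q)\zeta\le11\varphi\zeta$. By (4) with $\sigma=\eta$, and since $r\le2\zeta$,

$$\|h_{Y\cup C}-h_Y\|_{L^2}\le(\beta+2q)\eta+88\frac\zeta r\eta\varphi\le96\frac\zeta r\eta\varphi.$$

Together with (2), (3) and Proposition A.2, this proves the first inequality.

**Bounding the bias:** When the sweep is run on $P$, the point of rank $j$ receives $2/m$ times the length of $[j-1,j]\cap[0,m/2]$. Replacing $g$ by $-g$ reverses the ranks, and the point's two weights sum to $2/m$. Hence $S(P)$ is the mean of $P$. Since $\mu_H=0$, this mean has norm at most $(n-m)\zeta/m$.

Apply (3) with $P$ in place of $H$ and $H\setminus P$ in place of $K$. These points have norm at most $\zeta$, so

$$\|S(H)-S(P)\|\le2(1+\sqrt2)\frac{n-m}m\zeta.$$

Thus $\|S(H)\|\le6(n-m)\zeta/m$, which suffices when $m\ge n/2$. When $m<n/2$, we have $\|S(H)\|\le\zeta\le2(n-m)\zeta/n$. □

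### A.3 Proof of Theorem 3.3

Let $p=\lceil\log_2m\rceil$. By a volume comparison, a maximal $\zeta/8$-separated subset of the ball of radius $\zeta/4$ in $\mathbb R^p$ has at least $2^p$ points. Choose $m$ of them to form $P$, and fix $p_1\in P$.

We work in $\mathbb R^p\times\mathbb R^\ell\subseteq\mathbb R^d$, with $\ell=1$ or $\ell=\lfloor\log_{169}(f/m)\rfloor$. The hypothesis on $d$ allows both choices.

Every honest multiset below lies in $P\times A$ for a set $A$ of diameter at most $\zeta/2$, and its first coordinates exhaust $P$. Such a multiset is admissible, and so is every $n$-element multiset with the same support.

Write $I=I_F$. Let $\Phi(H)$ be the output of $F$ when all malicious clients copy the lexicographically smallest element of $H$. Put $\Delta=2(N/f)I(0,0)$.

**Lemma A.3 (Exchanging roles).** *For honest multisets $H,H'$ of the above form, $\|\Phi(H)-\Phi(H')\|$ is at most:*

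1. *$2I(k,0)$, if they differ in at most $k$ updates;*
2. *$2I(0,\eta)$, if they differ in at most $f$ updates and every element of each is within $\eta$ of the other multiset;*
3. *$\Delta$, if they have the same support.*

*Proof.* For parts 1 and 2, let $B$ contain the updates added in passing from $H$ to $H'$, and let $B'$ contain those removed. Pad both to size $f$ with copies of a common update, which exists because $n>f$. Then $H\uplus B=H'\uplus B'$, and $B,B'$ are attacks of the stated type on $H,H'$ respectively. The triangle inequality gives the claim.

For part 3, keep one copy of each support point fixed and exchange the other updates $f$ at a time. This takes at most $\lceil n/f\rceil\le N/f$ applications of part 2 with $\eta=0$. □

Assume that the first alternative of the theorem fails, so $\Delta<2c\zeta$. Since $I(k,\eta)\ge\max\{I(k,0),I(0,\eta)\}$, it suffices to prove

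$$I(k,0)=\Omega(\zeta\min\{1,k/m\}),\qquad I(0,\eta)=\Omega(\eta\varphi(f/m))\tag{5}$$

for $1\le k\le f$ and $0<\eta\le\eta_0$, with absolute constants that do not depend on $c$ once $c$ is small.

**Step 1: Moving along a line.** Take $\ell=1$. Let $H_t$ consist of $P\times\{t\}$ and $n-m$ further copies of $(p_1,t)$. For some $t$,

$$\|\Phi(H_{t+\zeta/2})-\Phi(H_t)\|\ge\zeta/4.$$

Otherwise, $\Phi(H_t)$ would fall arbitrarily far behind $\mu_{H_t}$ as $t$ grows, contradicting boundedness.

Transform $H_t$ into $H_{t+\zeta/2}$ in three stages, omitting the last two if $n=m$:

1. Carry $m$ updates, one for each point of $P$, to the new height.
2. Move all but one of the remaining updates to $(p_1,t+\zeta/2)$.
3. Carry the last update.

The second stage preserves the support, so it changes $\Phi$ by at most $\Delta\le\zeta/8$, provided $c\le1/16$. The other two stages therefore account for at least $\zeta/8$.

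Carrying $k$ updates at a time, in single jumps, takes at most $\lceil m/k\rceil+1\le3\max\{1,m/k\}$ applications of Lemma A.3(1). Carrying $f$ updates at a time, in steps of length at most $\eta$, takes at most $3\max\{1,m/f\}\,\zeta/\eta$ applications of Lemma A.3(2). Hence

$$I(k,0)\ge\frac\zeta{48}\min\Big\{1,\frac km\Big\},\qquad I(0,\eta)\ge\frac\eta{48}\min\Big\{1,\frac fm\Big\}.$$

This proves the first part of (5), and also the second part when $f<169m$.

From now on, let $f\ge169m$ and $\ell=\lfloor\log_{169}(f/m)\rfloor$. Then $\varphi(f/m)^2\le12\ell$ and $\eta\le\zeta/\ell$. It remains to show that $I(0,\eta)=\Omega(\eta\sqrt\ell)$.

**Step 2: A Lipschitz family of finite sets.** We use the following theorem of Kashin (1977). There is an absolute constant $c_K>0$ such that, for every $\ell\ge1$, some $\ell$-dimensional subspace $V\subset\mathbb R^{2\ell}$ satisfies

$$\|v\|_1\ge c_K\sqrt\ell\,\|v\|\qquad\text{for all }v\in V.$$

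Identify $V$ isometrically with $\mathbb R^\ell$, and let $\Pi$ be the orthogonal projection of $\mathbb R^{2\ell}$ onto $V$. Put

$$\alpha=\frac{c_K\zeta\sqrt\ell}{36},\qquad\rho=\frac1{\sqrt{2\ell}},\qquad T=\{y\in\mathbb R^{2\ell}:\|y-\Pi y\|\le\rho\}.$$

Then $\|\alpha v\|\le\frac\zeta{36}\|v\|_1$ on $V$, and $\|y\|\le\rho$ implies $\|y\|_1\le1$.

Let $Z\subset V$ be a maximal set with pairwise $\ell_1$-distances at least 1. For $v\in V$, let $[v]$ be an $\ell_1$-nearest point of $Z$, with ties broken by a fixed enumeration. Then $\|v-[v]\|_1\le1$, and $\|y-[\Pi y]\|_1\le2$ for $y\in T$.

Call $z\in Z$ *active* for $y\in T$ if $\|y-z\|_1\le3$. For such $z$, put $s_z(y)=\min\{1,3-\|y-z\|_1\}$. Define

$$A(y)=\big\{z+s_z(y)(z'-z):\ z\text{ active for }y,\ z'\in Z,\ \|z'-z\|_1\le6\big\}.$$

As $y$ approaches $z$, the point $z$ sends a copy of itself toward each of its neighbors. We need two properties.

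*(a) The set $A(y)$ contains every active point, lies within $\ell_1$-distance 9 of $y$, and has at most $169^\ell$ elements.*

The first two claims are immediate. By a volume comparison in $V$, an $\ell_1$-ball of radius 6 centered in $V$ contains at most $13^\ell$ points of $Z$. This bounds the number of choices of $z'$. It also bounds the number of choices of $z$, since active points lie within distance 5 of $[\Pi y]$.

*(b) If $y,y'\in T$ and $\delta=\|y-y'\|_1\le1$, then every point of $A(y)$ is within $\ell_1$-distance $6\delta$ of $A(y')$.*

Consider the point generated by $(z,z')$. If $z$ is active for $y'$, use the same pair and $|s_z(y)-s_z(y')|\le\delta$. Otherwise $s_z(y)\le\delta$, so the point is within $6\delta$ of $z$. In that case $z''=[\Pi y']$ satisfies $s_{z''}(y')=1$ and $\|z''-z\|_1\le2+\delta+3\le6$. The pair $(z'',z)$ therefore shows that $z\in A(y')$.

**Step 3: From the rule to vector fields.** For $z\in Z$, let $T_z$ be the convex set of those $y\in T$ for which $z$ is active. For $y\in T_z$, let $H(y,z)$ contain each point of $P\times\alpha A(y)$ once, with all remaining updates at $(p_1,\alpha z)$.

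By (a), the support is $P\times\alpha A(y)$. It has at most $169^\ell m\le f$ points, and $\alpha A(y)$ has diameter at most $\zeta/2$.

Let $G_z(y)$ be the $V$-component of $\Phi(H(y,z))$, divided by $\alpha$. This is a Borel function of $y$. Since $F$ is bounded, (a) shows that $G_z(y)-\Pi y$ is bounded uniformly in $z$ and $y$. Lemma A.3(3) gives

$$\|G_z(y)-G_{z'}(y)\|\le\Delta/\alpha\qquad\text{for }y\in T_z\cap T_{z'}.\tag{6}$$

Now let $y,y'\in T_z$ with $\|y-y'\|_1\le\min\{1,6\eta/\zeta\}$. The multisets $H(y,z)$ and $H(y',z)$ share at least $n-f$ copies of $(p_1,\alpha z)$. By (b), each lies within $\eta$ of the other. Lemma A.3(2) therefore gives $\|G_z(y)-G_z(y')\|\le2I(0,\eta)/\alpha$.

Put $a=1/(4\ell)$. A coordinate segment of length $2a$ splits into $\lceil\zeta/(12\ell\eta)\rceil\le\zeta/(\ell\eta)$ such steps. Hence, whenever both endpoints lie in $T_z$,

$$\|G_z(y+2ae_j)-G_z(y)\|\le D:=\frac{2\zeta\,I(0,\eta)}{\alpha\ell\eta}.\tag{7}$$

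**Step 4: A flux argument.** Let $\xi$ be uniform on the unit sphere of $V$, and let $u$ be independent and uniform on $Q=[-a,a]^{2\ell}$. For $v_0\in V$ and a $V$-valued field $G$, define

$$\mathrm{Flux}(G,v_0)=\frac\ell\rho\,\mathbb E\langle G(v_0+\rho\xi+u),\xi\rangle.$$

Let $U=v_0+\{v\in V:\|v\|\le\rho\}+Q$. Points $u\in Q$ satisfy $\|u\|\le\rho/2$ and $\|u\|_1\le1/2$. So every $y\in U$ satisfies $\|y-\Pi y\|\le\rho/2$ and $\|y-[v_0]\|_1\le5/2$. Thus the compact set $U$ lies in the interior of $T_{[v_0]}$.

Suppose first that $G$ is smooth near $U$ and satisfies (7) on $U$. Since $G$ takes values in $V$, its divergence along $V$ equals its full divergence $\sum_j\partial_jG_j$. With $v$ uniform on the ball of radius $\rho$ in $V$, the divergence theorem gives

$$\mathrm{Flux}(G,v_0)=\sum_{j=1}^{2\ell}\mathbb E\,\partial_jG_j(v_0+v+u)\le2\ell\cdot\frac D{2a}=4\ell^2D.$$

The inequality follows by integrating the $j$-th term over $u_j\in[-a,a]$ and applying (7).

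The same bound holds for $G_{[v_0]}$. Indeed, its mollifications at small scales satisfy (7) on $U$ and converge to it in $L^1(U)$. The fluxes then converge, because $u$ has a bounded density.

Define $G^*(y)=G_{[\Pi y]}(y)$ on $T$. By (6), for every $v_0$,

$$\mathrm{Flux}(G^*,v_0)\le4\ell^2D+\frac{\ell\Delta}{\rho\alpha}.\tag{8}$$

Write $G^*=\Pi+b$, where $b$ is bounded. Directly from the definition, $\mathrm{Flux}(\Pi,v_0)=\ell$.

Now let $v_0$ be uniform on a ball in $V$ whose radius tends to infinity. The total variation distance between $v_0+\rho\xi$ and $v_0$ tends to zero, uniformly in $\xi$. Moreover, $\mathbb E\langle b(v_0+u),\xi\rangle=0$ by independence. So the average of $\mathrm{Flux}(b,v_0)$ tends to zero, and (8) yields

$$1\le4\ell D+\frac\Delta{\rho\alpha}.$$

We have $\rho\alpha=c_K\zeta/(36\sqrt2)$ and $\Delta<2c\zeta$. For $c\le c_K/(144\sqrt2)$, the last term is therefore at most $1/2$. Then $D\ge1/(8\ell)$, and the definition of $D$ in (7) gives

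$$I(0,\eta)\ge\frac{\alpha\eta}{16\zeta}=\frac{c_K}{576}\,\eta\sqrt\ell.$$

This proves (5), and hence the theorem. □

### A.4 Proof of Corollary 3.4

Lemma 3.1 and Theorem 3.2 give $I_{\texttt{GatAvg}}\le6f\zeta/N$ and $I_{\texttt{GatSweep}}=O(\Psi)$. Since $I_F(k,\eta)\ge I_F(0,0)$, parts 1 and 2 follow from Theorem 3.3.

For part 3, the infimum at $(0,0)$ is zero. A rule with a finite approximation factor must therefore satisfy the second alternative of Theorem 3.3. It then has

$$I_F(f,0)\ge c\,\Psi(f,0)=\frac{c\,f\zeta}{\max\{m,f\}},$$

while the infimum at $(f,0)$ is at most $6f\zeta/N$.

Conversely, every attack is an $(f,0)$-attack, so $I_{\texttt{GatSweep}}(k,\eta)=O(\min\{\Psi(k,\eta),\Psi(f,0)\})$. By part 2, this is within a factor $O(N/\max\{m,f\})$ of the infimum. □

### A.5 Proof of Proposition 3.5

Use the notation of Appendix A.3 with $\ell=1$. Take two honest multisets with support $(P\times\{0\})\cup\{(p_1,\zeta/2)\}$. Place the $n-m-1$ remaining updates at $(p_1,0)$ in the first and at $(p_1,\zeta/2)$ in the second.

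Their means differ by $(n-m-1)\zeta/(2n)$. By Lemma A.3(3), their values under $\Phi$ differ by at most $\Delta$. Hence

$$\frac{n-m-1}{2n}\,\zeta\le2\,\mathrm{bias}(F)+\frac{2N}{f}I_F(0,0).\qquad\square$$

### A.6 Proof of Corollary 3.6

Let $\nabla_t=\nabla\mathcal L_{\mathcal H}(\theta^{(t)})$, and let $\hat g_t$ be the aggregate in round $t$. Smoothness gives

$$\mathcal L_{\mathcal H}(\theta^{(t+1)})-\mathcal L_{\mathcal H}(\theta^{(t)})\le-\frac{\langle\nabla_t,\hat g_t\rangle}L+\frac{\|\hat g_t\|^2}{2L}=\frac{\|\hat g_t-\nabla_t\|^2-\|\nabla_t\|^2}{2L}.$$

Bound $\|\hat g_t-\nabla_t\|$ by the sum of the two bounds in Theorem 3.2, and sum over $t$. □
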